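# A derivative-free index sampling algorithm for finite minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a randomized derivative-free algorithm for minimizing the maximum $f$ of $N$ possibly nonconvex functions of $n$ variables. If the functions are continuously differentiable, then on every run either $f(x^k)\to-\infty$ or all cluster points are Clarke stationary. No lower bound on the step lengths is assumed. We then count evaluations of the individual functions, assuming that $f$ is bounded below and that the gradients are Lipschitz with a known constant. Earlier methods with the rate $\varepsilon^{-2}$ use $O(nN\varepsilon^{-2})$ such evaluations. Apart from an initial cost $O(nN)$, the regular version of our algorithm uses $O((nN^{2/3}+N\sqrt n\log^{1/4}N)\varepsilon^{-2})$ in expectation. A robust version, which meets the weaker criterion usual in trust-region methods, uses $O((n\sqrt N+N)\varepsilon^{-2})$ once $\varepsilon=O(1/(N\log N))$. We also prove that, in sufficiently high dimension, every deterministic method needs $\Omega(nN\varepsilon^{-2})$ evaluations.

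**Keywords** Derivative-free optimization · Minimax problems · Evaluation complexity · Variance reduction

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\max\{f_i(x):i=1,\dots,N\},\tag{1}$$

in which $N\ge2$, each $f_i$ is continuously differentiable, and only function values are available. By a **call** we mean the computation of one value $f_i(y)$. This is the natural unit of cost when each $f_i$ comes from its own simulation, as in worst-case design over $N$ scenarios.

In 2013, Hare and Nutini [12] introduced the approximate gradient sampling (AGS) algorithm for (1), along with a robust version that takes almost active functions into account. They allow any approximate gradient whose error is at most a constant times the sampling radius. Their main result [12, Theorems 2.8 and 3.5] shows that the function values tend to $-\infty$ or all cluster points are Clarke stationary, provided that the step lengths stay bounded away from zero. It gives no rate.

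Other methods converge without a hypothesis on step lengths, among them derivative-free gradient sampling [15] and manifold sampling [16]. Evaluation bounds for trust-region methods appeared in [9, 11]. In 2024, Davar and Grapiglia [6] improved these to $O(n\varepsilon^{-2})$ evaluations of the vector $(f_1,\dots,f_N)$, that is, $O(nN\varepsilon^{-2})$ calls. Their stationarity measure, written for the Euclidean unit ball, is

$$\psi(x)=f(x)-\min_{|u|\le1}\max_i\{f_i(x)+\langle\nabla f_i(x),u\rangle\}.$$

For a single function in high dimension, the order $n\varepsilon^{-2}$ cannot be improved [19, 21].

The remaining question is the factor $N$. For an *average* of $N$ functions, variance reduction lowers it to $\sqrt N$ [8]. For a maximum of *convex* functions, index sampling is studied in [2, 3, 10]. For nonconvex functions with bounded gradients, the subgradient method needs only one gradient per step, but its rate is $\varepsilon^{-4}$ [7]. We know of no earlier method for (1) that keeps the rate $\varepsilon^{-2}$ and lowers the order $nN$.

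We give such a method. It has the cluster point property of [12] without the step-length hypothesis (Theorem 2.2). Suppose further that the gradients are Lipschitz with a known constant $L$, that $\Gamma=f(x^0)-\inf f$ is finite, and that the approximate gradients have error at most $\varepsilon/30$. Then the following hold.

1. The regular version returns a point within $6\varepsilon/L$ of some $\hat x$ with $\operatorname{dist}(0|\partial f(\hat x))\le12\varepsilon$. Its expected number of calls is $O\big(nN+(nN^{2/3}+N\sqrt n\log^{1/4}N)L\Gamma\varepsilon^{-2}\big)$ (Theorem 2.7).
2. If $\varepsilon\le L/(N(1+\log N))$, the robust version returns a point with $\psi\le9\varepsilon$. Its expected number of calls is $O\big(nN+(n\sqrt N+N)L(\Gamma+\varepsilon)\varepsilon^{-2}\big)$ (Corollary 3.3). For $N\le n^2$, this is the order obtained in [8] for an average.
3. In high dimension, every deterministic method needs $\Omega(nNL\Gamma\varepsilon^{-2})$ calls for either task (Theorem 5.1).

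A maximum is harder to sample than an average because the weights of the functions move with $x$, and they move quickly when the gradients are large. We therefore store an old approximate Jacobian and treat it exactly inside each subproblem. Only its difference from the current Jacobian is sampled. The weights are tracked through function values, which are $n$ times cheaper than gradients. As a result, no bound on the gradients enters our estimates.

Several ingredients are borrowed. The outer step is the linearization method of Pshenichnyi [20], and its convergence proof follows classical lines. The regular version adapts stochastic mirror-prox [14, 17] and row sampling [5], with stored gradients as control variates [13]. The robust version uses the recursive estimator of [8, 18] and sampling from a difference of weights [4]. Sampling from softmax weights in a small ball is used in [2], and together with linear models in [3].

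Section 2 presents the index sampling (IS) algorithm, and Sect. 3 its robust version (RIS). Section 4 lists suitable approximate gradients. Section 5 proves the lower bound.

## 2 Index sampling algorithm

Write $F=(f_1,\dots,f_N)$ and let $J$ be its Jacobian. We use $|\cdot|$ for the Euclidean norm and $\|G\|$ for the largest Euclidean norm of a row of $G$. Thus $|G^\top\lambda|\le\|G\|\|\lambda\|_1$ and $\|Gd\|_\infty\le\|G\||d|$. Let $\Lambda$ be the unit simplex in $\mathbb R^N$, and put $\nu=1+\log N$.

An **approximate gradient** is a rule that, for a sampling radius $\Delta$, assigns to each $i$ and $x$ a vector $\nabla_Af_i(x)$ using at most $3n$ calls. Let $J_A(x)$ be the matrix with these rows. The rule is **consistent** if $\|J_A-J\|\to0$ uniformly on bounded sets as $\Delta\to0$. Consistency follows from the error bound of [12],

$$\|J_A(x)-J(x)\|\le\bar K\Delta.\tag{2}$$

For $\mu\ge0$, with $H(\lambda)=-\sum_i\lambda_i\log\lambda_i$, define

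$$\Phi_\mu(y)=\max_{\lambda\in\Lambda}\{\langle\lambda,y\rangle+\mu H(\lambda)\},\qquad P_\mu(x)=\Phi_\mu(F(x)).$$

The function $\Phi_\mu$ is convex, 1-Lipschitz for $\|\cdot\|_\infty$, and nondecreasing in $\mu$. Also $f\le P_\mu\le f+\mu\log N$. The regular version uses $\mu=0$, for which $P_\mu=f$.

Given $L>0$ and an $N\times n$ matrix $G$, define $\theta_\mu(x,G)\ge0$ by

$$\frac{\theta_\mu(x,G)^2}{2L}=P_\mu(x)-\min_d\Big\{\Phi_\mu(F(x)+Gd)+\frac L2|d|^2\Big\}.\tag{3}$$

We abbreviate $\theta_\mu(x)=\theta_\mu(x,J(x))$. All convex and convex-concave subproblems below are solved exactly. They require no calls.

### 2.1 Algorithm: IS

**Conceptual Algorithm: [Index Sampling Algorithm]**

0. INITIALIZE: Set $k=0$. Input a point $x^0$, a curvature parameter $L>0$, an accuracy $\varepsilon^0>0$, a smoothing parameter $\mu^0\ge0$, a radius $\Delta^0>0$ and a tolerance $\varepsilon_{tol}\ge0$.

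1. GENERATE APPROXIMATE JACOBIAN: Compute $J_A(x^k)$. The radius $\Delta^k=\Delta^0/(k+1)$ is used throughout the iteration.

2. GENERATE SEARCH DIRECTION: Let $\theta^k=\theta_{\mu^k}(x^k,J_A(x^k))$, and let $d^k$ be the minimizer in (3). If $\theta^k>2\varepsilon^k$, go to Step 3. Otherwise, STOP if $\varepsilon^k\le\varepsilon_{tol}$. If not, halve $\varepsilon^k$ and $\mu^k$, keep $x^k$, increase $k$ and return to Step 1.

3. LINE SEARCH: Let $t^k$ be the largest $t\in\{1,2^{-1},\dots,2^{-k}\}$ such that
$$P_{\mu^k}(x^k+td^k)\le P_{\mu^k}(x^k)-t(\theta^k)^2/(4L),\tag{4}$$
or $t^k=0$ if there is none. Set $z_0=x^k+t^kd^k$.

4. SAMPLING SEARCH: Let $s$ be the search length specified below. If $s<2$, set $x^{k+1}=z_0$. Otherwise store $S=J_A(z_0)$, draw $\iota$ uniformly from $\{0,\dots,s-1\}$, make $\iota$ *moves* $z_0\to z_1\to\dots\to z_\iota$, and set $x^{k+1}=z_\iota$. Keep $\varepsilon^k$ and $\mu^k$, increase $k$ and return to Step 1.

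The two versions differ in $\mu^0$, in $s$ and in the move. Dropping the index $k$, both use

$$h=\varepsilon/30,\qquad\rho=h/L,\qquad r=2sh.$$

Every move has length at most $\rho$ and does not increase $P_\mu$. The number $s$ is the factor by which the number of calls will be reduced.

In the IS algorithm, $\mu^0=0$ and

$$s=\big\lfloor\min\{N^{1/3},\ \sqrt n\,\nu^{-1/4}\}\big\rfloor.$$

To describe the move from $x=z_j$, let $Z=\{d:|d|\le\rho\}\times\Lambda$. For $w=(d,\lambda)$ and $w'=(d',\lambda')$ in $Z$, put

$$D(w,w')=\frac{|d-d'|^2}{2\rho^2}+\frac1\nu\sum_i\lambda_i\log\frac{\lambda_i}{\lambda_i'},$$

$$V(w)=(S^\top\lambda,\,-Sd),\qquad U(w)=\big(g,\ Sd-F(x+d)\big).$$

Here $g$ is the average of $\nabla_Af_i(x)-S_i$ over $b=\lceil3s/\sqrt\nu\rceil$ fresh independent indices with distribution $\lambda$, and $S_i$ is row $i$ of $S$.

**Regular move.** Set $M=2\sqrt\nu\rho r$, $T=\lceil6s\sqrt\nu\rceil$ and $w_1=(0,\mathbf 1/N)$. For $\ell=1,\dots,T$, compute $v_\ell=(d_\ell,\lambda_\ell)$ and $w_{\ell+1}$ from

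$$\begin{aligned}v_\ell&=\arg\min_{w\in Z}\{\langle V(v_\ell)+U(w_\ell),w\rangle+MD(w,w_\ell)\},\\ w_{\ell+1}&=\arg\min_{w\in Z}\{\langle V(v_\ell)+U(v_\ell),w\rangle+MD(w,w_\ell)\}.\end{aligned}\tag{5}$$

Let $\bar d=\frac1T\sum_\ell d_\ell$. Take $z_{j+1}=x+\bar d$ if $f(x+\bar d)<f(x)$, and $z_{j+1}=x$ otherwise.

The first line of (5) is implicit in $v_\ell$. It characterizes the unique saddle point on $Z$ of a strongly convex-concave function with coupling term $\langle\lambda,Sd\rangle$, so $v_\ell$ is well defined. Treating $S$ implicitly keeps its size out of the analysis.

### 2.2 Convergence

We begin by relating $\theta_\mu$ to stationarity.

**Lemma 2.1** *Let each $f_i\in\mathcal C^1$.*

1. *The minimizer $d$ in (3) satisfies $L|d|\le\theta_\mu(x,G)\le\|G\|$.*
2. *$|\theta_\mu(x,G)-\theta_\mu(x,G')|\le\|G-G'\|$.*
3. *The function $\theta_0$ is continuous, and $\theta_0(x)=0$ if and only if $0\in\partial f(x)$.*
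4. *$\theta_0^2\le\theta_\mu^2+2L\mu\log N$ and $\psi\le\theta_\mu+\theta_\mu^2/(2L)+\mu\log N$.*

*Proof* Exchanging the minimum in (3) with the maximum that defines $\Phi_\mu$ gives

$$\theta_\mu(x,G)^2=\min_{\lambda\in\Lambda}\Big\{|G^\top\lambda|^2+2L\big[P_\mu(x)-\langle\lambda,F(x)\rangle-\mu H(\lambda)\big]\Big\}.\tag{6}$$

The bracket is nonnegative and vanishes for some $\lambda$. This gives part 2 and the second inequality of part 1. The first inequality follows from strong convexity in (3).

When $\mu=0$, the bracket vanishes exactly when $\lambda$ is supported on the active indices. Since $\partial f(x)$ is the convex hull of the active gradients, part 3 follows.

The same exchange gives $\psi(x)=\min_{\lambda\in\Lambda}\{|J(x)^\top\lambda|+f(x)-\langle\lambda,F(x)\rangle\}$. For part 4, insert the minimizer of (6) and use $f\le P_\mu$ and $H\le\log N$. □

Our first theorem holds for any $L>0$ and every outcome of the random draws. It covers both versions, since it uses only that moves do not increase $P_\mu$.

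**Theorem 2.2** *Let each $f_i\in\mathcal C^1$, let the approximate gradient be consistent, and set $\varepsilon_{tol}=0$. Then either*

1. *$f(x^k)\to-\infty$, or*
2. *$\theta^k\to0$ and $d^k\to0$ along every bounded subsequence of iterates, and every cluster point $\bar x$ satisfies $0\in\partial f(\bar x)$.*

*Proof* The numbers $P_{\mu^k}(x^k)$ are nonincreasing and at least $f(x^k)$. If the first alternative fails, they converge.

Suppose that $\theta^k\ge\gamma>0$ along a bounded subsequence. Only finitely many of these iterations can have $\theta^k\le2\varepsilon^k$, because each such iteration halves $\varepsilon^k$. By Lemma 2.1(1), the $d^k$ are bounded on the subsequence. Consistency and uniform continuity of $J$ on bounded sets then give a power $\bar t$ of $1/2$ such that, for large $k$ in the subsequence,

$$\|J(y)-J_A(x^k)\|\le\gamma/4\quad\text{whenever }|y-x^k|\le\bar t|d^k|.$$

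By convexity of $\Phi_{\mu^k}$, (3) and $|d^k|\le\theta^k/L$,

$$P_{\mu^k}(x^k+\bar td^k)\le P_{\mu^k}(x^k)-\bar t\,\frac{(\theta^k)^2}{2L}+\bar t\,\frac{\gamma\theta^k}{4L}.$$

Hence (4) holds at $\bar t$, and $t^k\ge\bar t$ for large $k$ in the subsequence. The values $P_{\mu^k}(x^k)$ then drop by $\bar t\gamma^2/(4L)$ infinitely often, a contradiction. So $\theta^k\to0$, and thus $d^k\to0$, along bounded subsequences.

Now let a subsequence converge to $\bar x$. As $\theta^k\to0$ along it, $\varepsilon^k$ cannot be eventually constant. Hence $\mu^k\to0$. Lemma 2.1(2) and (4) give $\theta_0(x^k)\to0$ along the subsequence, and Lemma 2.1(3) gives $0\in\partial f(\bar x)$. □

### 2.3 Number of calls

From here on, constants in $O(\cdot)$ are absolute.

**Assumption 2.3** Each $\nabla f_i$ is Lipschitz on $\mathbb R^n$ with the input constant $L$, and $\Gamma=f(x^0)-\inf f<\infty$. We have $\varepsilon^0=\varepsilon_{tol}=\varepsilon$, and (2) holds with $\bar K\Delta^0\le\varepsilon/30$.

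Under this assumption, $\varepsilon$ and $\mu=\mu^0$ never change, and $P_\mu$ can decrease by at most $\Gamma_\mu=\Gamma+\mu\log N$ in total. Moreover, $\|J_A-J\|\le h$ and

$$\|F(x+d)-F(x)-J(x)d\|_\infty\le\rho h/2\quad\text{for }|d|\le\rho.\tag{7}$$

During a sampling search, since $(s+2)h\le r$,

$$\|J(y)-S\|\le r\quad\text{and}\quad\|J_A(y)-S\|\le r\quad\text{for }|y-z_0|\le s\rho.\tag{8}$$

The next lemma supplies a short descent step at any point that is not yet accurate enough.

**Lemma 2.4** *If $\theta_\mu(x)>\varepsilon$, then some $u$ with $|u|\le\rho$ satisfies $\Phi_\mu(F(x)+J(x)u)\le P_\mu(x)-30\rho h$.*

*Proof* The function $m(d)=\Phi_\mu(F(x)+J(x)d)-P_\mu(x)$ is convex with $m(0)=0$. The minimizer $d$ in (3) satisfies

$$m(d)\le-\frac{\varepsilon^2}{2L}-\frac L2|d|^2\le-\varepsilon\max\{\rho,|d|\}.$$

Take $u=\rho d/\max\{\rho,|d|\}$ and recall that $\varepsilon=30h$. □

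We now reduce the iteration count to a property of single moves. Regard $z_0,\dots,z_{s-1}$ as generated independently of $\iota$, although only the first $\iota$ moves are computed.

**Lemma 2.5** *Let Assumption 2.3 hold. If $s\ge2$, suppose that, conditionally on the history before each sampling search,*

$$\mathbb E[P_\mu(z_j)-P_\mu(z_{j+1})]\ge\rho h\big(\Pr[\theta_\mu(z_j)>\varepsilon]-\tfrac14\big),\qquad0\le j\le s-2.\tag{9}$$

*Then Steps 1–3 use $O(nN)$ calls per iteration, the expected number of iterations is*

$$O\Big(1+\frac{L\Gamma_\mu}{\max\{s,1\}\,\varepsilon^2}\Big),$$

*and the final iterate satisfies $\theta_\mu\le3\varepsilon$.*

*Proof* The last claim follows from Lemma 2.1(2). In Step 3 we have $\theta^k>2\varepsilon$, so

$$P_\mu(x^k+d^k)\le P_\mu(x^k)-\frac{(\theta^k)^2}{2L}+\frac{h\theta^k}{L}\le P_\mu(x^k)-\frac{(\theta^k)^2}{4L}.$$

Thus $t=1$ is accepted and $P_\mu$ drops by at least $\varepsilon^2/L$. This proves the first claim, and also the second when $s<2$.

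Let $s\ge2$ and consider one search. Put $q_j=\Pr[\theta_\mu(z_j)\le\varepsilon]$ and $q=\frac1s\sum_{j=0}^{s-1}q_j$. By (9),

$$\mathbb E[P_\mu(z_0)-P_\mu(z_\iota)]\ge\rho h\sum_{j=0}^{s-2}\frac{s-1-j}{s}\Big(\frac34-q_j\Big)\ge\rho h(s-1)\Big(\frac38-q\Big).$$

By Lemma 2.1(2), the algorithm stops at the next iteration with probability at least $q$. It stops at most once. Summing over iterations, the number $K$ of searches therefore satisfies

$$\frac38\,\mathbb EK\le1+\frac{\Gamma_\mu}{\rho h(s-1)}.$$

Since $\rho h=\varepsilon^2/(900L)$, the result follows. □

**Lemma 2.6** *Under Assumption 2.3, the regular move satisfies (9).*

*Proof* Condition on the history up to $x=z_j$. As moves never increase $f$, it suffices to show that $\theta_0(x)>\varepsilon$ implies $\mathbb Ef(x+\bar d)\le f(x)-\rho h$.

Use the norm $\|(d,\lambda)\|_Z^2=|d|^2/\rho^2+\|\lambda\|_1^2/\nu$, whose dual is given by $\|(g,y)\|_*^2=\rho^2|g|^2+\nu\|y\|_\infty^2$. Pinsker's inequality gives $D(w,w')\ge\frac12\|w-w'\|_Z^2$. Let $\bar U(w)$ be the mean of $U(w)$. By (8),

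$$\|\bar U(w)-\bar U(w')\|_*\le\frac M2\|w-w'\|_Z,\qquad\mathbb E\|U(w)-\bar U(w)\|_*^2\le\frac{\rho^2r^2}{b}.\tag{10}$$

Write $a=V(v_\ell)+U(w_\ell)$ and $a'=V(v_\ell)+U(v_\ell)$. The optimality conditions of (5) yield, for every $w\in Z$,

$$\begin{aligned}\langle a,v_\ell-w_{\ell+1}\rangle&\le M[D(w_{\ell+1},w_\ell)-D(w_{\ell+1},v_\ell)-D(v_\ell,w_\ell)],\\ \langle a',w_{\ell+1}-w\rangle&\le M[D(w,w_\ell)-D(w,w_{\ell+1})-D(w_{\ell+1},w_\ell)].\end{aligned}$$

Add these and apply Young's inequality to $\langle a'-a,v_\ell-w_{\ell+1}\rangle$. The term $V(v_\ell)$ cancels in $a'-a$, so

$$\langle a',v_\ell-w\rangle\le M[D(w,w_\ell)-D(w,w_{\ell+1})]+R_\ell,\tag{11}$$

where

$$R_\ell=\frac{\|U(v_\ell)-U(w_\ell)\|_*^2}{2M}-\frac M2\|v_\ell-w_\ell\|_Z^2.$$

Split $U(v_\ell)-U(w_\ell)$ into $\bar U(v_\ell)-\bar U(w_\ell)$ and two sampling errors. The squared norm of the sum is at most three times the sum of the squared norms. Hence (10) gives $\mathbb ER_\ell\le3\rho^2r^2/(bM)\le\rho h$.

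Take $u$ from Lemma 2.4 and $w=(u,e_i)$, where $e_i$ is a vertex of $\Lambda$. Then $MD(w,w_1)/T\le3M/(2T)\le\rho h$. Let $g_\ell$ be the first component of $U(v_\ell)$. Averaging (11) gives, for every $i$,

$$\frac1T\sum_\ell f_i(x+d_\ell)\le\rho h+\frac1T\sum_\ell\Big[R_\ell+\langle\lambda_\ell,F(x+d_\ell)\rangle-\langle S^\top\lambda_\ell+g_\ell,d_\ell-u\rangle\Big].$$

By (7), the left side is at least $f_i(x+\bar d)-\rho h$. The right side does not depend on $i$, so we may maximize over $i$ before taking expectations.

Given the history up to $v_\ell$, the mean of $S^\top\lambda_\ell+g_\ell$ is $J_A(x)^\top\lambda_\ell$. By (7) and the choice of $u$,

$$\begin{aligned}\langle\lambda_\ell,F(x+d_\ell)-J_A(x)(d_\ell-u)\rangle&\le\langle\lambda_\ell,F(x)+J(x)u\rangle+\tfrac52\rho h\\&\le f(x)-30\rho h+\tfrac52\rho h.\end{aligned}$$

Altogether, $\mathbb Ef(x+\bar d)\le f(x)-30\rho h+\frac{11}2\rho h$. □

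We can now bound the number of calls and express the stopping test through the exact subdifferential.

**Theorem 2.7** *Under Assumption 2.3, the IS algorithm stops almost surely, and its expected number of calls is*

$$O\Big(nN+\big(nN^{2/3}+N\sqrt n\,\nu^{1/4}\big)\frac{L\Gamma}{\varepsilon^2}\Big).$$

*The final iterate $x$ satisfies $\theta_0(x)\le3\varepsilon$. Moreover, there is a point $\hat x$ with $|\hat x-x|\le6\varepsilon/L$ and $\operatorname{dist}(0|\partial f(\hat x))\le12\varepsilon$.*

*Proof* A move uses $O(T(N+nb))$ calls. The moves of one search therefore use

$$O\big(Ns^2\sqrt\nu+ns^3+ns^2\sqrt\nu\big)$$

calls. This is $O(nN)$, because $s^2\sqrt\nu\le n$ and $s^3\le N$. Lemmas 2.5 and 2.6 now give the bound on calls and on $\theta_0(x)$.

Let $\lambda$ attain the minimum in (6) for $G=J(x)$. Put $a=|J(x)^\top\lambda|$ and $\sigma=f(x)-\langle\lambda,F(x)\rangle$. For all $y$,

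$$f(y)\ge\langle\lambda,F(y)\rangle\ge f(x)-\sigma-a|y-x|-\tfrac L2|y-x|^2.$$

Hence $f+L|\cdot-x|^2$ has a minimizer $\hat x$, and $\tau=|\hat x-x|$ satisfies $L\tau^2/2\le\sigma+a\tau$. It follows that

$$L\tau\le a+\sqrt{a^2+2L\sigma}\le2\theta_0(x)\le6\varepsilon.$$

Finally, $2L(x-\hat x)\in\partial f(\hat x)$. □

## 3 Robust index sampling algorithm

The regular move starts its sampling afresh at each point, since the active set may change completely in one move. Giving weight to almost active functions makes the weights vary slowly. One gradient estimate can then be updated along the whole search.

For $\mu>0$ we have $\Phi_\mu(y)=\mu\log\sum_ie^{y_i/\mu}$. The **robust weights** at $x$ are $\lambda(x)=\nabla\Phi_\mu(F(x))\in\Lambda$. We use the standard estimates

$$\frac\mu2\|\nabla\Phi_\mu(y')-\nabla\Phi_\mu(y)\|_1^2\le\Phi_\mu(y')-\Phi_\mu(y)-\langle\nabla\Phi_\mu(y),y'-y\rangle\le\frac{\|y'-y\|_\infty^2}{2\mu}.\tag{12}$$

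The first is Pinsker's inequality. The second holds because the second derivative of $\Phi_\mu$ along a vector is a variance of its entries divided by $\mu$.

### 3.1 Algorithm: RIS

The RIS algorithm is the algorithm of Sect. 2.1 with $\mu^0>0$, search length

$$s=\big\lfloor\min\{\sqrt N,\ n,\ \sqrt{L\mu}/\varepsilon\}\big\rfloor,$$

and the following move. It carries an estimate $c_j$ of $(J_A(z_j)-S)^\top\lambda(z_j)$, starting from the exact value $c_0=0$.

**Robust move.** Let $x=z_j$ and $\lambda=\lambda(x)$.

1. TRIAL POINT: Choose $d\in\arg\min_{|d|\le\rho}\{\Phi_\mu(F(x)+Sd)+\langle c_j,d\rangle\}$. Put $x^+=x+d$ and $\lambda^+=\lambda(x^+)$.

2. TEST: Check whether
$$P_\mu(x)-P_\mu(x^+)\ge\frac\mu{20}\|\lambda^+-\lambda\|_1^2.\tag{13}$$
If not, set $z_{j+1}=x$ and $c_{j+1}=c_j$, and end the move.

3. UPDATE: Set $z_{j+1}=x^+$, $\omega_i=3h\lambda_i^++r|\lambda_i^+-\lambda_i|$ and $W=\sum_i\omega_i$. Draw $\lceil4sW^2/h^2\rceil$ independent indices with probabilities $\omega_i/W$. Obtain $c_{j+1}$ by adding to $c_j$ the sample average of
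$$\frac W{\omega_i}\Big[\lambda_i^+\big(\nabla_Af_i(x^+)-S_i\big)-\lambda_i\big(\nabla_Af_i(x)-S_i\big)\Big].\tag{14}$$

A large change of weights calls for a large sample. Test (13) ensures that such a sample is paid for by a large decrease.

### 3.2 Convergence and number of calls

Theorem 2.2 applies to RIS as it stands. For the count, we verify (9).

**Lemma 3.1** *Under Assumption 2.3, the robust move satisfies (9).*

*Proof* We have $\|J_A(x^+)-J_A(x)\|\le3h$. Together with (8), this bounds the norm of the bracket in (14) by $\omega_i$. The errors $c_j-(J_A(z_j)-S)^\top\lambda(z_j)$ thus form a martingale that starts at zero. Its increments have conditional second moment at most $h^2/(4s)$. By Markov's inequality, for each $j$ the error has norm at most $h$ with probability at least $3/4$. On that event, with $x=z_j$,

$$|c_j-(J(x)-S)^\top\lambda|\le2h.\tag{15}$$

It suffices to show that if (15) holds and $\theta_\mu(x)>\varepsilon$, then the move passes (13) and gains at least $\rho h$.

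Put $y=F(x)+Sd$, $\hat\lambda=\nabla\Phi_\mu(y)$ and $a=S^\top\hat\lambda+c_j$. Define

$$\beta=P_\mu(x)-\Phi_\mu(y)-\langle\hat\lambda,F(x)-y\rangle\ge0,\qquad\pi=\beta+\rho|a|.$$

Optimality of $d$ gives $\langle a,d\rangle=-\rho|a|$, and hence

$$\Phi_\mu(y)+\langle c_j,d\rangle=P_\mu(x)-\pi.\tag{16}$$

The choice of $s$ gives $r^2\le L\mu$, so $\rho^2r^2/\mu\le\rho h$. By Young's inequality and (12),

$$\rho r\|\hat\lambda-\lambda\|_1\le\frac\mu4\|\hat\lambda-\lambda\|_1^2+\frac{\rho^2r^2}\mu\le\frac\beta2+\rho h.\tag{17}$$

We first bound $\pi$ from below. For $u$ as in Lemma 2.4, convexity at $y$ gives

$$P_\mu(x)-30\rho h\ge\Phi_\mu(F(x)+J(x)u)\ge P_\mu(x)-\beta-\rho|J(x)^\top\hat\lambda|.$$

By (8) and (15), $|J(x)^\top\hat\lambda|\le|a|+2h+r\|\hat\lambda-\lambda\|_1$. Using (17), we obtain $30\rho h\le\frac32\pi+3\rho h$. Thus $\pi\ge18\rho h$.

Next, let $\zeta=F(x^+)-y$. By (8), $\|\zeta\|_\infty\le\rho r$. By (7) and (15), $\langle\lambda,\zeta\rangle\le\langle c_j,d\rangle+\frac52\rho h$. Therefore (12), (16) and (17) give

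$$\begin{aligned}P_\mu(x^+)&\le\Phi_\mu(y)+\langle\lambda,\zeta\rangle+\rho r\|\hat\lambda-\lambda\|_1+\tfrac12\rho h\\&\le P_\mu(x)-\pi+\tfrac12\beta+4\rho h\le P_\mu(x)-\tfrac14\pi.\end{aligned}$$

Finally, (12) gives $\|\lambda^+-\hat\lambda\|_1\le\rho r/\mu$, so

$$\mu\|\lambda^+-\lambda\|_1^2\le4\beta+2\rho h\le5\pi.$$

Hence (13) holds, and the decrease is at least $\pi/4\ge\rho h$. □

**Theorem 3.2** *Under Assumption 2.3, the RIS algorithm stops almost surely at a point $x$ with $\theta_\mu(x)\le3\varepsilon$. Its expected number of calls is*

$$O\Big(nN+\Big(n\sqrt N+N+\frac{nN\varepsilon}{\sqrt{L\mu}}\Big)\frac{L\Gamma_\mu}{\varepsilon^2}\Big).$$

*Proof* Suppose that an accepted move decreases $P_\mu$ by $\delta$. By (13) and $r^2\le L\mu$,

$$W^2\le18h^2+2r^2\|\lambda^+-\lambda\|_1^2\le18h^2+40L\delta.$$

The move therefore uses $O(N+ns+nsL\delta/\varepsilon^2)$ calls. A rejected move uses $O(N)$.

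Over one search, the first two terms total $O(sN+ns^2)=O(nN)$. Over the whole run, the last term totals $O(nsL\Gamma_\mu/\varepsilon^2)$, which is within the stated bound because $s\le\sqrt N$. Lemmas 2.5 and 3.1 complete the proof. □

**Corollary 3.3** *Let Assumption 2.3 hold with $\varepsilon\le L$, and take $\mu=\varepsilon/\nu$. Then RIS returns a point with $\psi\le9\varepsilon$ using*

$$O\Big(nN+\big(n\sqrt N+N+nN\sqrt{\nu\varepsilon/L}\big)\frac{L(\Gamma+\varepsilon)}{\varepsilon^2}\Big)$$

*calls in expectation. If $\varepsilon\le L/(N\nu)$, the term $nN\sqrt{\nu\varepsilon/L}$ may be omitted.*

*Proof* Lemma 2.1(4) gives $\psi\le3\varepsilon+\frac92\varepsilon+\varepsilon$. Apply Theorem 3.2 with $\Gamma_\mu\le\Gamma+\varepsilon$. □

## 4 Approximate gradients

Suppose first that the $f_i$ are only $\mathcal C^1$. By the mean value theorem, forward differences with step $\Delta$ satisfy

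$$\|J_A(x)-J(x)\|\le\sqrt n\max_{|y-x|\le\Delta}\|J(y)-J(x)\|.$$

They are therefore consistent, and Theorem 2.2 applies with no further hypothesis.

When the gradients are $L$-Lipschitz, each of the three rules studied in [12] satisfies (2) and uses at most $2n+1$ calls.

- The simplex gradient has $\bar K=\frac12L\sqrt n\,\kappa$, where $\kappa$ bounds the spectral norm of the inverse scaled displacement matrix [12, Theorem 4.1]. Forward differences have $\kappa=1$.
- The centered simplex gradient averages two simplex gradients, so it has the same $\bar K$.
- The Gupal estimate has $\bar K=\frac12L\sqrt n(\sqrt n+3)$ [12, Theorem 4.8].

If the sample pattern is random, we draw it once per iteration and translate it to each point. Then $J_A$ is a fixed function during a search. In all three cases, a radius $\Delta^0$ satisfying Assumption 2.3 can be computed from the inputs.

## 5 Comparison with deterministic methods

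If Step 4 simply returns $z_0$, the proof of Lemma 2.5 gives a deterministic bound of $O(nN(1+L\Gamma/\varepsilon^2))$ calls. We show that this order is the best possible for deterministic methods in high dimension. The construction uses a chain of the type introduced in [1]. We add a correction to each $f_i$ that hides the next link from the calls made to that function.

**Theorem 5.1** *There are absolute constants $c,C>0$ with the following property. Let $L,\Gamma,\varepsilon>0$, suppose that $T=\lfloor cL\Gamma/\varepsilon^2\rfloor\ge1$, and let $n\ge CT(N+\log T)$. For every deterministic algorithm that makes at most $nNT/64$ calls, there are functions $f_i$ with $L$-Lipschitz gradients and $f(0)-\inf f\le\Gamma$ such that, at the returned point,*

$$|J^\top\lambda|>\varepsilon\quad\text{for all }\lambda\in\Lambda.$$

*In particular, $\psi>\varepsilon$ and $\theta_\mu>\varepsilon$ there, and $\operatorname{dist}(0|\partial f)>\varepsilon/2$ at all points within distance $\varepsilon/(2L)$.*

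*Proof* By rescaling the variables and the values, it suffices to construct an instance with an absolute Lipschitz constant for the gradients, initial gap at most $16T$, and $|J^\top\lambda|>1/3$ at the returned point.

*The functions.* Put $m=n-N$ and write the variables as $(x,y)\in\mathbb R^m\times\mathbb R^N$. Fix a smooth nondecreasing $\alpha$ that equals 0 on $(-\infty,\frac12]$ and 1 on $[1,\infty)$. Fix a smooth $\varphi$ with $|\varphi|\le2$ whose derivative is compactly supported, takes values in $[0,1]$, and equals 1 on $[-1,1]$.

We will choose unit vectors $u_j$ and vectors $v_{ij}$, for $j\le T$ and $i\le N$. The spaces $\operatorname{span}\{u_j,v_{1j},\dots,v_{Nj}\}$ will be mutually orthogonal, and

$$\langle v_{ij},u_j\rangle=|v_{ij}|^2,\qquad\frac1N\sum_i|v_{ij}|^2\le\frac14.\tag{18}$$

Define

$$p_i(x)=\sum_{j=1}^T\alpha(\langle u_{j-1},x\rangle)\big[4+\varphi(\langle u_j,x\rangle)-\varphi(\langle v_{ij},x\rangle)\big],\tag{19}$$

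where the first factor is 1 for $j=1$. For $R\ge\sqrt T$, let $q_i(x)=2\big(1-\alpha(|x|/(2R))\big)p_i(x)$.

Each bracket in (19) lies in $[0,8]$. The terms with even $j$ depend on mutually orthogonal subspaces, as do those with odd $j$. So $\nabla p_i$ is $O(\sqrt T)$, and $\nabla^2p_i$ has spectral norm $O(1)$. The first two derivatives of the cutoff factor are $O(1/R)$ and $O(1/R^2)$. Hence there is an absolute $C_0$ such that $|\nabla q_i|\le C_0\sqrt T$ and $\nabla q_i$ is $C_0$-Lipschitz. Set $R=(C_0+1)\sqrt T$ and

$$f_i(x,y)=\tfrac12|x|^2-q_i(x)+C_0\sqrt{NT}\Big(y_i-\frac1N\sum_ly_l\Big).$$

The average of the $f_i$ is $g(x)=\frac12|x|^2-\frac1N\sum_iq_i(x)\ge-16T$. Since $f\ge g$ and $f(0)\le0$, the initial gap is at most $16T$.

For $\lambda\in\Lambda$, the $y$-part of $J^\top\lambda$ has norm $C_0\sqrt{NT}\,|\lambda-\mathbf 1/N|$. This number also bounds the distance from the $x$-part to $\nabla g(x)$. Consequently,

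$$|J(x,y)^\top\lambda|\ge|\nabla g(x)|/\sqrt2.\tag{20}$$

*Large gradients.* If $|x|\ge R$, then $|\nabla g(x)|\ge R-C_0\sqrt T\ge1$. Suppose instead that $|x|<R$ and $\langle u_T,x\rangle<1$. Let $j$ be the first index with $\tau=\langle u_j,x\rangle<1$. Only terms $j$ and $j+1$ of (19) vary along $u_j$. The first factor of term $j$ equals 1, and term $j+1$, if present, is nondecreasing along $u_j$. By (18),

$$\langle\nabla g(x),u_j\rangle\le\tau-2\varphi'(\tau)+\frac2N\sum_i|v_{ij}|^2\le-\frac12.$$

In both cases, (20) gives $|J^\top\lambda|>1/3$.

*Choice of the vectors.* Count the returned point as one more call. For $C$ large, we can pad the calls into $T$ stages of $Q=\lfloor mN/16\rfloor$ calls each. During stage $j$, answer with the terms of (19) before $j$ in full, the $j$th bracket replaced by 4, and all later terms omitted.

At the end of stage $j$, let $E\subset\mathbb R^m$ be the orthogonal complement of all vectors chosen earlier. For $C$ large, $\dim E\ge m-(N+1)T\ge m/2$. Let $E_i$ be the span of the projections onto $E$ of the points $x$ at which $f_i$ was called in this stage. Draw $u_j$ uniformly from the unit sphere of $E$, and let $v_{ij}$ be its projection onto $E_i$. The mean of $\frac1N\sum_i|v_{ij}|^2$ is at most $2Q/(mN)\le1/8$. So (18) holds with probability at least $1/2$.

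For a fixed $x$ with $|x|\le2R$, the standard bound on spherical caps gives

$$\Pr[\langle u_j,x\rangle>\tfrac12]\le\exp\big(-m/(64R^2)\big).$$

For $C$ large, this is less than $1/(2QT)$. We can therefore fix $u_j$ so that (18) holds and $\langle u_j,x\rangle\le\frac12$ at every point called so far with $|x|\le2R$.

It remains to check that the answers agree with the final functions. Consider a call to $f_i$ in stage $j$. If $|x|>2R$, the cutoff factor vanishes. Otherwise, $\langle v_{ij},x\rangle=\langle u_j,x\rangle$, so the $j$th bracket equals 4. All later terms vanish through their first factors.

Finally, the returned point has $|x|>2R$ or $\langle u_T,x\rangle\le\frac12$. The gradient bound above therefore applies to it. □

## 6 Conclusion

We have given a derivative-free algorithm for finite minimax problems that has the cluster point property of the AGS algorithm without a hypothesis on step lengths. Under Assumption 2.3, it replaces the factor $nN$ in the number of calls by $nN^{2/3}+N\sqrt n\log^{1/4}N$. For the measure $\psi$ at high accuracy, the factor becomes $n\sqrt N+N$. Theorem 5.1 shows that in high dimension these savings require randomization.

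The savings concern functions that can be evaluated separately. We claim none when a single simulation returns all $N$ values at the price of one. Unlike [6], our complexity bounds need $L$ as an input. We have not shown that the exponents $2/3$ and $1/2$ are optimal among randomized methods, and we have not tested the algorithms numerically. Both are natural subjects for further work.
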